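# Exp-Concavity Is Necessary for Stable Information Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information content of a log-concave measure on $\mathbb R^d$ has variance at most $d$. Hsieh and Cevher replaced $d$ by $1/\eta$ for $\eta$-exp-concave potentials, and their bound survives conditioning on a convex set or multiplication by a log-concave prior. We prove a matching lower bound for every convex potential. If the variance is at most $\sigma^2<d$ under all convex conditionings, then the potential lies within uniform distance $3$ of an $\eta$-exp-concave function with $\eta=(1-\sigma^2/d)/(\sigma+5)^2$. This parameter is optimal up to the factor $(1+5/\sigma)^2$, and a bounded perturbation cannot be avoided. As a consequence, we determine up to universal constants how much any given convex loss can fluctuate under its Gibbs posteriors.

**Keywords:** Information Concentration, Varentropy, Exp-Concavity, Log-Concave Measures, Lower Bounds

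## 1. Introduction

We ask which convex potentials have **concentrated information content**. If $X$ has density $f\propto e^{-V}$, its information content $-\log f(X)$ equals $V(X)$ up to a constant, and the variance of this quantity is called the **varentropy**.

Bobkov and Madiman (2011) proved that the varentropy of a log-concave measure on $\mathbb R^d$ is $O(d)$. The sharp bound $d$ is due to Nguyen (2014) and Wang (2014); see also Fradelizi et al. (2016). Hsieh and Cevher (2018) found a second source of concentration: when $V$ is $\eta$-exp-concave, the varentropy is at most $1/\eta$ in every dimension. Their bound is also **stable**, meaning that $V$ stays concentrated after the measure is multiplied by any log-concave prior. This is the property used in their PAC-Bayesian application.

Examples show that these bounds are tight in the worst case. That leaves room for a much weaker hypothesis on $V$ with the same conclusion. We show that no such hypothesis exists.

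> **Main result (informal).** *Up to a perturbation of $V$ bounded by a universal constant, low dimension and exp-concavity are the only causes of stable information concentration. When the variance is large, the exp-concavity it forces agrees to leading order with the exp-concavity known to suffice.*

The proof tests $V$ on thin truncated cones. A variance bound on these cones makes a power of a certain integral of $e^{-V}$ concave, and convexity lets us remove the integral at a constant cost. This gives approximate exp-concavity on each segment. A second use of convexity passes from segments to $\mathbb R^d$ with no loss.

Section 2 fixes notation. Section 3 reviews the known upper bounds, states the converses, and gives counterexamples to three strengthenings. Section 4 contains applications, and Section 5 the proofs.

## 2. Preliminaries

### 2.1 Notations

Throughout, $\Omega\subseteq\mathbb R^d$ is a nonempty open convex set and $V:\Omega\to\mathbb R$ is convex. Thus $V$ is Lipschitz on compact subsets of $\Omega$; no further smoothness is assumed. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\Omega$, and $\operatorname{sd}$ for standard deviation. A convex body is a compact convex set with nonempty interior.

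A function $W:\Omega\to\mathbb R$ is *$\eta$-exp-concave*, for $\eta>0$, if $e^{-\eta W}$ is concave. It is then convex, and $\eta'$-exp-concave for $0<\eta'<\eta$.

### 2.2 Stable Concentration and Approximate Exp-Concavity

A *prior* is a log-concave probability density $\pi$ that vanishes outside a compact subset of $\Omega$. Its *posterior* is $\hat\pi\propto e^{-V}\pi$. If $\pi$ is uniform on a convex body $K\subset\Omega$, we denote the posterior by $\mu_{V,K}$. Define
$$
\sigma(V)^2:=\sup_K\operatorname{Var}_{\mu_{V,K}}(V),\qquad \sigma_\infty(V)^2:=\sup_\pi\operatorname{Var}_{\hat\pi}(V).
$$
The first quantity is the largest varentropy among the convex conditionings of $e^{-V}$. Clearly $\sigma(V)\le\sigma_\infty(V)$.

For $\Delta\ge0$, let
$$
\eta_\Delta(V):=\sup\{\eta>0:\ \|V-W\|_\infty\le\Delta\text{ for some }\eta\text{-exp-concave }W\},
$$
with $\sup\emptyset=0$. In particular, $\eta_0(V)$ is the usual exp-concavity parameter.

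## 3. Stable Concentration of Information Forces Exp-Concavity

### 3.1 Previous Art

Hsieh and Cevher (2018) consider a $\mathcal C^2$, $\eta$-exp-concave potential $V$. They bound its variance by $1/\eta$ and state the deviation inequality
$$
\mathbb P(|V-\mathbb EV|\ge t)\le6\exp\big(-\max(\sqrt\eta,\eta)\,t\big),\tag{1}
$$
also in the presence of an additional convex potential. We will use only the following sharp variance bounds.

**Theorem 1 (Known varentropy bounds).** *Let $X$ have a log-concave density $f$ on $\mathbb R^d$.*

1. *(Nguyen, 2014; Wang, 2014; Fradelizi et al., 2016.)* $\operatorname{Var}(\log f(X))\le d$.
2. *(Fradelizi et al., 2020, Corollary 5.4 of the arXiv version.) If $\eta>0$ and $f^\eta$ is concave on $\{f>0\}$, then $\operatorname{Var}(\log f(X))\le\sum_{i=1}^d(1+i\eta)^{-2}$.*

Part 2 rests on a moment inequality of Borell (1973). Comparing the sum with an integral gives
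$$
\sigma(V)^2\le\frac d{1+d\,\eta_0(V)}.\tag{2}
$$

The nearest results in the opposite direction concern the entropic barrier. Bubeck and Eldan (2015) and Chewi (2021) use variance bounds for exponential tilts to obtain the exp-concavity of the Cramér transform of a convex body. Pafis (2026) treats $s$-concave measures. These results concern a transform of the measure, whereas we need to recover the potential itself. We know of no earlier converse to (1) or (2).

### 3.2 Our Results

#### 3.2.1 Conditioning on Convex Sets

Our main theorem reverses (2).

**Theorem 2.** *Suppose that $\sigma(V)\le\sigma<\sqrt d$. Then there is an $\eta$-exp-concave function $W$ with*
$$
\|V-W\|_\infty\le3,\qquad \eta=\frac{1-\sigma^2/d}{(\sigma+5)^2}.
$$

Together with (2), this shows that every nonconstant convex $V$ satisfies
$$
\eta_0(V)\ \le\ \frac1{\sigma(V)^2}-\frac1d\ \le\ \Big(1+\frac5{\sigma(V)}\Big)^2\eta_3(V).\tag{3}
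$$
In particular, we obtain the lower bound
$$
\sigma(V)\ \ge\ \sqrt{\frac d{1+d\,\eta_3(V)}}-5.
$$
Theorem 2 covers the whole range below $d$, so any stable improvement of the bound $d$, however small, comes from exp-concavity. The proof uses the hypothesis only for polytopes with at most $d+2$ facets.

#### 3.2.2 General Log-Concave Priors

When all priors are allowed, the dimension disappears.

**Theorem 3.** *Suppose that $\sigma_\infty(V)\le\sigma<\infty$. Then there is a $(\sigma+5)^{-2}$-exp-concave function $W$ with $\|V-W\|_\infty\le3$.*

#### 3.2.3 The Small Variance Case

The rate in (1) changes from $\sqrt\eta$ to $\eta$ at $\eta=1$. The converse has the same transition.

**Theorem 4.** *Suppose that $\sigma(V)\le\sigma$, where $0<\sigma\le1/12$. Then there is a $(12\sigma)^{-1}$-exp-concave function $W$ with $\|V-W\|_\infty\le5\sigma$.*

| Concentration property | Sufficient $\eta$ | Forced $\eta$ | Distance |
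|---|---|---|---|
| $\sigma(V)\le\sigma<\sqrt d$ | $(1-\sigma^2/d)/\sigma^2$ | $(1-\sigma^2/d)/(\sigma+5)^2$ | $3$ |
| $\sigma_\infty(V)\le\sigma$ | $1/\sigma^2$ | $1/(\sigma+5)^2$ | $3$ |
| Either, with $\sigma\le1/12$ | $\sqrt2/\sigma$ | $1/(12\sigma)$ | $5\sigma$ |

*Table 1: The sufficient values come from (2) and Lemma 12 in Appendix A. The forced values come from Theorems 2–4.*

### 3.3 Counterexamples to Stronger Statements

**The parameter cannot be raised beyond $1/\sigma^2-1/d$.** Given $0<\sigma<\sqrt d$, put $\eta_*=1/\sigma^2-1/d$ and $V(\mathbf x)=-\eta_*^{-1}\log x_1$ on $\{x_1>0\}$. By (2), $\sigma(V)\le\sigma$. If $W$ is $\eta$-exp-concave and $\|V-W\|_\infty<\infty$, then the concave function $e^{-\eta W}$ is comparable to $x_1^{\eta/\eta_*}$. Concave functions grow at most linearly along rays, so $\eta\le\eta_*$. Hence Theorem 2 is optimal up to the factor $(1+5/\sigma)^2$, whatever finite distance is allowed.

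**The perturbation cannot be removed.** Suppose that $V$ is affine along an open segment, on which its range has length $L$. If $W$ is $\eta$-exp-concave and $\|V-W\|_\infty\le\Delta$, then midpoint concavity of $e^{-\eta W}$ gives
$$
2\Delta\ge\eta^{-1}\log\cosh(\eta L/2).\tag{4}
$$
Take $V(\mathbf x)=x_1$ on $\{0<x_1<L\}$. Then $\eta_0(V)=0$, while $\sigma_\infty(V)\le L/2$. With $\sigma=L/2$ and $\eta=(\sigma+5)^{-2}$, the right side of (4) tends to $1/2$ as $L\to\infty$. So the constant $3$ in Theorem 3 cannot be lowered below $1/4$. Taking $d\gg L^2$ shows the same for Theorem 2.

**A linear number of facets is needed.** Let $d\ge2$, let $\Omega$ be the open unit ball, and let $V(\mathbf x)=\lambda\|\mathbf x\|$ with $\lambda=d/4$. By (4), $\eta_3(V)=O(d^{-2})$, so Theorem 2 gives $\sigma(V)^2\ge d-O(1)$. Nevertheless, conditioning on an intersection of at most $d/2-1$ half-spaces always leaves varentropy at most $2$.

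Indeed, such an intersection is invariant under translations along a subspace of dimension $j\ge d/2+1$. Given the component $\mathbf x'$ of $X$ orthogonal to this subspace, $\|X\|$ has density proportional to
$$
e^{-\lambda r}\,r\,(r^2-\|\mathbf x'\|^2)^{(j-2)/2},\qquad \|\mathbf x'\|<r<1.
$$
Its logarithmic derivative is at least $j-1-\lambda\ge\lambda$. Thus the nonnegative variable $\lambda-V(X)$ is stochastically dominated by a standard exponential variable, and $\mathbb E(\lambda-V)^2\le2$.

In particular, the varentropy of the unconditioned measure does not control $\eta_3(V)$. Some stability hypothesis is indispensable.

### 3.4 Immediate Consequences

Call $\tau>0$ *admissible* if $V$ is within uniform distance $\min(3,\tau)$ of a $(\tau+\tau^2)^{-1}$-exp-concave function. Let $\tau(V)\in[0,\infty]$ be the infimum of the admissible values. This number involves no measure, yet it determines stable concentration at every scale.

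**Corollary 5.** *Every convex $V$ satisfies*
$$
\tfrac1{100}\min(\sqrt d,\tau(V))\le\sigma(V)\le100\min(\sqrt d,\tau(V)),
$$
$$
\tfrac1{100}\tau(V)\le\sigma_\infty(V)\le100\,\tau(V).
$$

*Proof.* Let $\tau$ be admissible, with approximant $W$. Lemma 12 gives $\sigma_\infty(W)\le3\tau$, and Lemma 13 then gives $\sigma_\infty(V)\le(3e^3+1)\tau\le100\tau$. Together with $\sigma(V)\le\sqrt d$, this proves the upper bounds.

For the first lower bound, write $\sigma=\sigma(V)$. If $\sigma=0$, then $V$ is constant and $\tau(V)=0$. If $\sigma^2>d/2$, the claim is immediate. Otherwise, either $\sigma\le1/12$ and $12\sigma$ is admissible by Theorem 4, or $\sigma>1/12$ and $\sqrt2(\sigma+5)\le100\sigma$ is admissible by Theorem 2. For $\sigma_\infty$, use Theorems 3 and 4 in the same way. ∎

It follows that the exponent in (1) cannot be improved by more than a constant for any potential, once bounded perturbations are allowed.

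**Corollary 6.** *Let $\kappa>0$. Suppose that $\mathbb P_{\hat\pi}(|V-\mathbb E_{\hat\pi}V|\ge t)\le6e^{-\kappa t}$ for all priors and all $t>0$. Then $V$ is within uniform distance $3$ of an $\eta$-exp-concave function with $\max(\sqrt\eta,\eta)\ge\kappa/700$.*

*Proof.* Integrating the tail gives $\sigma_\infty(V)\le\sqrt{12}/\kappa$. Hence some $\tau<350/\kappa$ is admissible, and $\eta=(\tau+\tau^2)^{-1}$ satisfies $\max(\sqrt\eta,\eta)\ge1/(2\tau)$. ∎

## 4. Motivating Examples

### 4.1 Gibbs Posteriors at Low Temperature

Fix a convex loss $L:\Omega\to\mathbb R$ and let $\hat\pi_n\propto e^{-nL}\pi$. As $n$ grows, the perturbation in Theorem 3 becomes negligible, and we obtain an exact formula for the exp-concavity parameter.

**Corollary 7.** *With the conventions $1/0=\infty$ and $1/\infty=0$,*
$$
\lim_{n\to\infty}\ n\sup_\pi\operatorname{Var}_{\hat\pi_n}(L)=\frac1{\eta_0(L)}.
$$

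*Proof.* The $n$-th term equals $\sigma_\infty(nL)^2/n$, which is at most $1/\eta_0(L)$ by Lemma 12. Suppose it is at most $B\in(0,\infty)$ for infinitely many $n$. For these $n$, Theorem 3 puts $L$ within $3/n$ of a function with exp-concavity parameter $n/(\sqrt{Bn}+5)^2$. Concavity passes to pointwise limits, so $e^{-L/B}$ is concave and $1/\eta_0(L)\le B$. ∎

Thus the loss of a posterior sample has standard deviation $O(n^{-1/2})$, uniformly over priors, exactly when the loss is exp-concave.

### 4.2 From Flat Priors to All Priors

Theorem 2 and Lemmas 12 and 13 show that, whenever $\sigma(V)^2<d$,
$$
\sigma_\infty(V)\le\frac{e^3(\sigma(V)+5)}{\sqrt{1-\sigma(V)^2/d}}+3.
$$
Any variance bound below $d$ for flat priors on convex constraint sets therefore extends, with this loss, to all log-concave priors. The threshold $d$ is exact. For $V(\mathbf x)=x_1$ on $\mathbb R^d$ we have $\sigma(V)^2\le d$, but the priors $\pi\propto e^{x_1}\mathbf 1_K$ give $\sigma_\infty(V)=\infty$.

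### 4.3 The Effective Dimension

Hsieh and Cevher interpret $1/\eta$ as an effective dimension. Our results give stable varentropy a geometric meaning of this kind.

If $e^{-V(\mathbf x)}$ is the volume of the section over $\mathbf x$ of a convex subset of $\Omega\times\mathbb R^k$, the Brunn–Minkowski inequality and (2) give $\sigma(V)^2\le dk/(d+k)$. Conversely, let $W$ and $\eta$ be as in Theorem 2, and put $k=\lceil1/\eta\rceil$. The set
$$
\{(\mathbf x,\mathbf z)\in\Omega\times\mathbb R^k:\ 0<z_i<e^{-W(\mathbf x)/k}\text{ for all }i\}
$$
is convex, and its section volumes are within a factor $e^3$ of $e^{-V}$ everywhere.

## 5. Proofs of the Main Results

### 5.1 Proof Ideas

Parametrize a nondegenerate closed segment of $\Omega$ affinely by $x\in[a,b]$, and let $v(x)$ be the restriction of $V$. For an integer $m\ge1$ and $c>a$, define the probability measure
$$
d\nu_c(x)\propto e^{-v(x)}(c-x)^{m-1}\,dx\quad\text{on }[a,\min(b,c)].
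$$
These are needles in the sense of Lovász and Simonovits (1993). We say that $V$ has *property $N(m,\sigma)$* if $\operatorname{Var}_{\nu_c}(v)\le\sigma^2$ for all segments, all affine parametrizations, and all $c>a$.

The argument has three stages.

1. On a needle, the variance of $v$ controls the relative variance of $c-x$ (Lemma 9). Part of this step reverses the splitting of the information content used by Bobkov and Madiman (2011).
2. This relative variance governs the concavity of a power of $c\mapsto\int e^{-v(x)}(c-x)_+^{m+1}dx$, much as variances govern the entropic barrier. The integral differs from the peak of its integrand by a width factor, which could cost $\log\sigma$ in the potential. We compare three points at which the widths cancel (Lemma 10).
3. Approximate concavity on segments yields a nearby concave function (Hyers and Ulam, 1952), but in general the error grows by a factor of order $\log d$ (Dilworth et al., 2002). Our function has convex superlevel sets, and this removes the loss (Lemma 11).

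### 5.2 Proof of Theorem 2

**Lemma 8.** *If $\sigma(V)\le\sigma$, then $N(d,\sigma)$ and $N(1,\sigma)$ hold. If $\sigma_\infty(V)\le\sigma$, then $N(m,\sigma)$ holds for every $m\ge1$.*

*Proof.* For $d=1$ this follows from the definitions. For $d\ge2$, let $\mathbf p(x)$ parametrize the segment, and let $S$ be a $(d-1)$-simplex in the linear subspace orthogonal to it. For small $\delta>0$, the truncated cone
$$
K_\delta=\{\mathbf p(x)+\delta(c-x)\mathbf z:\ a\le x\le\min(b,c),\ \mathbf z\in S\}
$$
is a polytope in $\Omega$ with at most $d+2$ facets. Its cross-sections have volume proportional to $(c-x)^{d-1}$. By uniform continuity, $\operatorname{Var}_{\mu_{V,K_\delta}}(V)\to\operatorname{Var}_{\nu_c}(v)$ as $\delta\to0$.

Replacing the cone by a thin prism gives $N(1,\sigma)$. Giving that prism the log-concave weight $(c-x)^{m-1}$ proves the last assertion. ∎

**Lemma 9.** *Let $m\ge1$ be an integer and let $U$ be convex and Lipschitz on $[y_0,y_1]\subset[0,\infty)$. Let $Y$ have density $f(y)\propto y^{m-1}e^{-U(y)}$ on this interval, and assume that $\mathbb EY=m$. Put $s=\operatorname{sd}(Y)$ and $\varepsilon=1-s^2/m$. Then $\varepsilon\ge0$ and*
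$$
s\le\operatorname{sd}(U(Y))+5\varepsilon.
$$

*Proof.* Define
$$
R(y)=U(y)-y,\qquad B(y)=\int_y^{y_1}(z-m)f(z)\,dz,\qquad A(y)=yf(y)-B(y).
$$
The function $B$ vanishes at both endpoints, and $0\le B\le B(m)=\frac12\mathbb E|Y-m|\le s/2$. We can also write
$$
B(u)=\iint_{y<u<z}(z-y)f(y)f(z)\,dy\,dz.
$$
Fubini's theorem and the Cauchy–Schwarz inequality then give the classical relations (see Cacoullos, 1982)
$$
\operatorname{Cov}(Y,\varphi(Y))=\int B\varphi',\qquad \operatorname{Var}(\varphi(Y))\le\int B\,(\varphi')^2.\tag{5}
$$
We use the first only for Lipschitz or smooth monotone $\varphi$. In particular, $\int B=s^2$, so $\int A=m\varepsilon$.

Differentiation gives $A'=-yfR'$ almost everywhere. In the variable
$$
p=\frac1m\int_{y_0}^yzf(z)\,dz\in[0,1],
$$
we therefore have $dA/dp=-mR'$, which is nonincreasing. Hence $A$ is concave in $p$. Its endpoint values are nonnegative, so $A\ge0$. This proves that $\varepsilon\ge0$ and $B\le yf$.

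*Case 1: $\varepsilon\ge2/5$.* Let $\varphi(y)=(m-1)\log y-y$, so that $R=-\log f+\varphi+\text{const}$. For $m=1$ we have $\operatorname{Var}(\varphi(Y))=s^2\le1$. For $m\ge2$, the expectation $\mathbb E[1/Y]$ is finite, and (5) gives
$$
m\,\mathbb E[1/Y]-1=\operatorname{Cov}(Y,-1/Y)=\int B/y^2\le\mathbb E[1/Y].
$$
Thus $\mathbb E[1/Y]\le1/(m-1)$, and
$$
\operatorname{Var}(\varphi(Y))\le\mathbb E[Y\varphi'(Y)^2]=(m-1)^2\,\mathbb E[1/Y]-2(m-1)+m\le1.
$$
By Theorem 1 in dimension one, $\operatorname{sd}(\log f(Y))\le1$. Therefore
$$
s-\operatorname{sd}(U(Y))\le\operatorname{sd}(R(Y))\le2\le5\varepsilon.
$$

*Case 2: $\varepsilon<2/5$.* Let $M=\max A$. Since $A$ is nonnegative and concave in $p$,
$$
\frac M2\le\int_0^1A\,dp=\frac1m\int A\,(A+B)\,dy\le\Big(M+\frac s2\Big)\varepsilon.
$$
Hence $M\le s\varepsilon/(1-2\varepsilon)\le5s\varepsilon$. The function $A$ is nonnegative and unimodal, so its total increase is at most $M$. By (5),
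$$
\operatorname{Cov}(Y,R(Y))=-\int\frac B{A+B}\,A'\ge-\int(A')_+\ge-M.
$$
Consequently $s\cdot\operatorname{sd}(U(Y))\ge\operatorname{Cov}(Y,U(Y))\ge s^2-5s\varepsilon$. Dividing by $s$ finishes the proof. ∎

The next lemma turns variance bounds into a pointwise inequality.

**Lemma 10.** *Suppose that $N(m,\sigma)$ holds with $0\le\sigma<\sqrt m$. Put*
$$
\beta=\frac{(\sigma+5)^2}{1-\sigma^2/m},\qquad\phi=e^{-V/\beta}.
$$
*Then, for all $\mathbf x,\mathbf y\in\Omega$ and $\lambda\in[0,1]$,*
$$
\phi\big((1-\lambda)\mathbf x+\lambda\mathbf y\big)\ge e^{-6/\beta}\big[(1-\lambda)\phi(\mathbf x)+\lambda\phi(\mathbf y)\big].\tag{6}
$$

*Proof.* If $\phi(\mathbf x)=\phi(\mathbf y)$, this follows from the convexity of $V$. Otherwise, assume that $a:=\phi(\mathbf x)<b:=\phi(\mathbf y)$, and parametrize the segment by $x=(1-\lambda)a+\lambda b$. The function
$$
\psi(x)=v(x)+\beta\log x
$$
vanishes at $a$ and $b$, and (6) says that $D:=\max\psi\le6$. Suppose instead that $D>6$, and let $x^*\in(a,b)$ be a maximizer.

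*Step 1: Parameters.* Let $\rho\in(0,\sqrt m)$ be the unique positive solution of $\rho+5\rho^2/m=\sigma+5$. Put
$$
t=\rho^2/m,\qquad n=m+2,\qquad k=\beta+n.
$$
Since $\rho-\sigma=5(1-t)>0$, we have $1-\sigma^2/m\le(1-t)(1+10\rho/m)$. Since $\rho\le m$,
$$
(\rho^2+t^2)(1+10\rho/m)\le\rho^2+10\rho t+11t^2\le(\rho+5t)^2=(\sigma+5)^2.
$$
These two inequalities give $\beta(1-t)\ge\rho^2+t^2$. It follows that
$$
k(1-t)\ge m+1+(1-t)^2\ge m+1,\qquad \frac{\rho^2}\beta+\frac{\rho^2}n\le(1-t)+t=1.\tag{7}
$$
We also have $\rho/\beta\le\beta^{-1/2}\le1/5$ and $\rho/n\le1/2$.

*Step 2: A concave transform.* For $c>a$, let
$$
Z(c)=\int_a^be^{-v(x)}(c-x)_+^{m+1}\,dx.
$$
This function is positive and $\mathcal C^2$. Take $X\sim\nu_c$ and set $Y=m(c-X)/\mathbb E(c-X)$. Lemma 9 applies with $U(Y)=v(X)$. It shows that $s=\operatorname{sd}(Y)$ satisfies $s+5s^2/m\le\sigma+5$, so $s\le\rho$. By (7),
$$
\frac{ZZ''}{(Z')^2}=\frac m{m+1}\cdot\frac{\mathbb EY^2}{(\mathbb EY)^2}=1-\frac{1-s^2/m}{m+1}\le1-\frac1k.
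$$
Thus $Z^{1/k}$ is concave on $(a,\infty)$. In particular, the superlevel sets of $Z(c)/c^k$ are intervals.

For $z\in[a,b]$, take $c=kz/\beta$ and substitute $x=z(1+u/\beta)$. Then $c-x=z(n-u)/\beta$, and $u$ ranges over the interval
$$
I_z=\{u<n:\ z(1+u/\beta)\in[a,b]\}.
$$
Define
$$
q(u)=-\beta\log(1+u/\beta)-n\log(1-u/n),\qquad g_z(u)=\psi\big(z(1+u/\beta)\big)+q(u).
$$
Direct substitution gives
$$
e^{-v(x)}(c-x)^n=z^k(n/\beta)^n\,e^{-g_z(u)}.\tag{8}
$$
The left side is log-concave, so $g_z$ is convex on $I_z$. By the definition of $D$, we also have $g_z\le D+q$. Finally,
$$
Z(kz/\beta)=z^k(n/\beta)^nF(z),\qquad\text{where}\quad F(z):=\int_{I_z}\frac{e^{-g_z(u)}}{n-u}\,du.
$$
The superlevel sets of $F$ are therefore intervals, and
$$
F(x^*)\ge\min(F(a),F(b)).\tag{9}
$$

*Step 3: Upper bound at $x^*$.* Take $z=x^*$. The convex function $g_z$ lies below $D+q$ and touches it at the interior point $u=0$, where $q=q'=0$. Hence $g_z$ attains its minimum $D$ there.

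Let $f$ be the density of the variable $Y$ from Step 2, for $c=kx^*/\beta$. By (8) and scale invariance,
$$
e^DF(x^*)=\frac{Z(c)}{\max_xe^{-v(x)}(c-x)_+^{m+2}}=\frac{\mathbb EY^2}{\max_yy^3f(y)}\le\frac{m^2+m}{m^3f(m)}.
$$
Jensen's inequality and the fact that Gaussians maximize entropy at fixed variance give
$$
\log f(m)\ge\mathbb E\log f(Y)\ge-\tfrac12\log(2\pi es^2).
$$
Since $s\le\rho$, we conclude that
$$
F(x^*)\le e^{-D}\sqrt{2\pi e}\ \frac{m+1}{m^2}\,\rho.\tag{10}
$$

*Step 4: Lower bound at the endpoints.* The convex function $v$ lies below its chord on $[a,b]$, which is also the chord of $-\beta\log x$. The second derivative of $-\beta\log x$ is at most $\beta/a^2$, so $D\le\beta(b-a)^2/(8a^2)$. As $D>6$,
$$
b/a\ge1+2\beta^{-1/2}\ge1+2\rho/\beta\ge(1-\rho/\beta)^{-1}.
$$
Therefore $[0,\rho]\subset I_a$ and $[-\rho,0]\subset I_b$.

We have $w-\log(1+w)\le w^2$ for $|w|\le1/2$. Together with (7), this gives $q(\pm\rho)\le\rho^2/\beta+\rho^2/n\le1$. Thus $g_a(0)=0$ and $g_a(\rho)\le D+1$, so convexity yields $g_a(u)\le(D+1)u/\rho$ on $[0,\rho]$. Likewise $g_b(u)\le(D+1)|u|/\rho$ on $[-\rho,0]$. Integrating, we get
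$$
\min(F(a),F(b))\ge\frac\rho{n+\rho}\cdot\frac{1-e^{-D-1}}{D+1}.\tag{11}
$$

*Step 5: Conclusion.* The width $\rho$ cancels when we combine (9), (10) and (11). What remains is
$$
\frac{e^D-e^{-1}}{D+1}\le\sqrt{2\pi e}\ \frac{(m+1)(m+2+\sqrt m)}{m^2}\le8\sqrt{2\pi e}<34.
$$
The left side increases for $D\ge0$ and exceeds $57$ at $D=6$. This is a contradiction. ∎

It remains to pass from segments to $\Omega$. We use the classical fact that a distribution with a given mean is a mixture of two-point distributions with that mean (see Dubins, 1962).

**Lemma 11.** *Let $\beta>0$, $D\ge0$ and $\phi=e^{-V/\beta}$. Suppose that (6) holds, with $D$ in place of $6$, for all $\mathbf x,\mathbf y,\lambda$. Then there is a $(1/\beta)$-exp-concave $W$ with $\|V-W\|_\infty\le D/2$.*

*Proof.* Let $\mathbf x=\sum_{i=1}^r\lambda_i\mathbf x_i$ be a convex combination of points of $\Omega$, and put $\alpha=\sum_i\lambda_i\phi(\mathbf x_i)$. Consider the polytope
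$$
Q=\Big\{w\in[0,1]^r:\ \sum_iw_i=1,\ \sum_iw_i\phi(\mathbf x_i)=\alpha\Big\}.
$$
Each vertex $w$ of $Q$ has at most two nonzero coordinates. By hypothesis, $\sum_iw_i\mathbf x_i$ then lies in the set $\{\phi\ge e^{-D/\beta}\alpha\}$. This is a sublevel set of $V$, so it is convex. Since $(\lambda_i)$ is a convex combination of vertices of $Q$, the set contains $\mathbf x$.

Let $\hat\phi(\mathbf x)$ be the supremum of $\sum_i\lambda_i\phi(\mathbf x_i)$ over all such representations of $\mathbf x$. The function $\hat\phi$ is concave, and we have shown that $\phi\le\hat\phi\le e^{D/\beta}\phi$. Take $W=D/2-\beta\log\hat\phi$. ∎

Theorem 2 now follows by applying Lemma 8, Lemma 10 with $m=d$, and Lemma 11 with $D=6$. ∎

### 5.3 Proof of Theorem 3

By Lemma 8, property $N(m,\sigma)$ holds for every $m$. Apply Lemma 10 for $m>\sigma^2$ and let $m\to\infty$. This gives (6) with $\beta=(\sigma+5)^2$, and Lemma 11 supplies $W$. ∎

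### 5.4 Proof of Theorem 4

Put $\beta=12\sigma\le1$. Parametrize a segment by $[0,1]$ so that $v(0)\ge v(1)$, and let $\gamma$ be minus the left derivative of $v$ on $(0,1]$. We claim that
$$
M:=\sup_{0<x\le1}x\gamma(x)\le\beta.
$$
We may assume that $M>0$. The function $\gamma$ is bounded, nonincreasing and left-continuous, hence upper semicontinuous. So the supremum is attained at some $x_0>0$.

Let $\kappa=\min(M,1)$, $\ell=\kappa x_0/(2M)$ and $J=[x_0-\ell,x_0]$. Since $J\subset[x_0/2,x_0]$,
$$
M/x_0\le\gamma\le2M/x_0\quad\text{on }J.
$$
Thus $v$ oscillates by at most $\kappa\le1$ on $J$. If $X$ has density proportional to $e^{-v}\mathbf 1_J$, this density is at least $1/(e\ell)$ on $J$, so $\operatorname{Var}(X)\ge\ell^2/(12e)$. Moreover, $|v(x)-v(x')|\ge(M/x_0)|x-x'|$ on $J$. Property $N(1,\sigma)$, which holds by Lemma 8, now gives
$$
\sigma^2\ge\operatorname{Var}(v(X))\ge\frac{M^2}{x_0^2}\cdot\frac{\ell^2}{12e}=\frac{\kappa^2}{48e}>\frac{\kappa^2}{144}.
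$$
Hence $\kappa<\beta\le1$, so $M=\kappa<\beta$. This proves the claim.

Write $\phi=e^{-v/\beta}$. Integrating $\gamma(x)\le\beta/x$ over $[\lambda,1]$ gives $\phi(\lambda)\ge\lambda\phi(1)$. The convexity of $v$ gives $\phi(\lambda)\ge\phi(0)$. Therefore
$$
\phi(\lambda)\ge\tfrac12\big[(1-\lambda)\phi(0)+\lambda\phi(1)\big].
$$
Lemma 11 applies with $D=\beta\log2$, and $D/2=6\sigma\log2<5\sigma$. ∎

## 6. Conclusion

Stable concentration of a convex potential is equivalent to exp-concavity up to a bounded perturbation. Inequality (3) matches the two notions with the optimal leading constant, and Corollary 5 matches them up to universal constants at every scale. A substantially better bound than that of Hsieh and Cevher, beyond what the dimension and such perturbations give, must therefore use information about the prior other than its log-concavity. The best universal distance in Theorems 2 and 3 lies between $1/4$ and $3$; we have not determined it.

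## Appendix A. Upper Bounds for Exp-Concave Functions and Their Perturbations

Both lemmas below are essentially known. The first is the stable bound of Hsieh and Cevher in variance form, which we derive from Theorem 1 to avoid smoothness assumptions. The second is the perturbation argument of Holley and Stroock (1987).

**Lemma 12.** *If $W$ is $\eta$-exp-concave, then $\sigma_\infty(W)^2\le\sum_{i\ge1}(1+i\eta)^{-2}\le\min(1/\eta,\,2/\eta^2)$.*

*Proof.* A log-concave density is bounded, so we may write a prior as $\pi\propto e^{-U}$ with $U$ convex and $[0,\infty]$-valued. For large $k$, the set
$$
C_k=\{(\mathbf x,\mathbf z)\in\mathbb R^{d+k}:\ \|\mathbf z\|\le1-U(\mathbf x)/k\}
$$
is bounded and convex, with nonempty interior. Part 2 of Theorem 1 applies to the density proportional to $e^{-W(\mathbf x)}\mathbf 1_{C_k}$. Its $\mathbf x$-marginal is proportional to $e^{-W}(1-U/k)_+^k$. Letting $k\to\infty$ gives the first inequality by dominated convergence. The series is at most $\int_0^\infty(1+\eta u)^{-2}du=1/\eta$, and also at most $\sum_i(i\eta)^{-2}\le2/\eta^2$. ∎

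**Lemma 13.** *If $W$ is convex and $\|V-W\|_\infty\le\Delta$, then $\sigma_\infty(V)\le e^\Delta\sigma_\infty(W)+\Delta$.*

*Proof.* For a fixed prior, the two posteriors satisfy $\hat\pi_V\le e^{2\Delta}\hat\pi_W$. Since $\operatorname{Var}(W)=\min_c\mathbb E(W-c)^2$,
$$
\operatorname{sd}_{\hat\pi_V}(V)\le\operatorname{sd}_{\hat\pi_V}(W)+\Delta\le e^\Delta\operatorname{sd}_{\hat\pi_W}(W)+\Delta.
$$
Take the supremum over priors. ∎
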